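# Exponentially Many Equilibria in Large Random Coordination Games at High Exploration Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the fixed points of Q-Learning, known as Quantal Response Equilibria (QRE), in random $p$-player games with $N$ actions. The payoffs are Gaussian and positively, but not perfectly, correlated. Mean-field theory predicts a single fixed point once the rescaled exploration rate $T$ exceeds a constant. We prove that for every sufficiently large fixed $T$ the number of fixed points is exponential in $N$, with high probability. For two players with payoff correlation $\Gamma\in[1/4,1)$ we also find the exponent: there are $\exp((\Gamma+o(1))N/T^2)$ fixed points, where the error vanishes as first $N$ and then $T$ tends to infinity. The construction is guided by a solution branch that the mean-field analysis discards. All fixed points are counted, whether or not they are stable.

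## Introduction

Agents who learn to coordinate face an equilibrium selection problem, and exploration is the usual remedy. In a fixed game, Q-Learning has only one fixed point if the agents explore enough. Random games let us ask whether this remains true when there are many actions.

Chan et al. (2025) study Gaussian coordination games with a generating-functional method. They obtain a critical rate $T_{\rm crit}$, independent of the number of actions, and describe $T>T_{\rm crit}$ as a unique fixed point regime. However, their equation for the weight of one action has two solution branches. They keep the bottom branch, and treat the actions for which there is no solution as extinct.

We ask what happens to the top branch. Can a real game place some of its actions there, and how many equilibria does this produce?

**Related Work and Our Contribution.** The model is due to Galla and Farmer (2013) and Sanders, Farmer, and Galla (2018). Deterministic conditions for uniqueness (Hussain, Belardinelli, and Piliouras 2023; Wang 2026) require far more exploration than the scale studied there and here.

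For Nash equilibria of random two-player games, Berg and Weigt (1999) and McLennan and Berg (2005) computed the mean number, and Berg (2000) gave a replica calculation of the typical number. In related models, a strong enough restoring force removes exponential multiplicity (Galla 2007; Fyodorov and Khoruzhenko 2016). Touboul (2026) proves a formula for the mean number of equilibria of random neural networks, and shows that it can be exponential before the origin loses stability.

A mean need not describe a typical sample. The two agree on the exponential scale for pure spherical spin glasses (Subag 2017), but replica calculations show a gap for partly reciprocal interactions (Lacroix-A-Chez-Toine, Le Doussal, and Ros 2026).

We know of no earlier estimate of the number of QRE at this scale, even in the mean. We give an exponential lower bound that holds with high probability for any fixed number of players and all large fixed $T$. For two players and $\Gamma\in[1/4,1)$, we match it to leading order as $T\to\infty$.

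Our proofs use several earlier ideas:

- Frieze (1990) combined a weak second moment bound with concentration.
- Kim and Roche (1998) corrected violated constraints in rounds of decreasing size.
- Chatterjee, Dembo, and Ding (2013) split a Gaussian field into independent parts to bound its level sets.
- Touboul (2026) bounds the Kac–Rice determinant by its second moment, for independent entries.

## Preliminaries

**Constructing payoff matrices.** There are $p\ge2$ players, each with $N$ actions. The payoff vectors $(\Pi^1(\mathbf a),\dots,\Pi^p(\mathbf a))$ at different action profiles $\mathbf a$ are independent centred Gaussians with covariance
$$\Sigma_{ii}=1,\qquad \Sigma_{ij}=\hat\Gamma:=\frac{\Gamma}{p-1}\quad(i\ne j).$$
Throughout, $0<\Gamma<p-1$. We write $R^i(a,x^{-i})$ for the expected payoff to player $i$ from action $a$, when the others use the mixed strategies $x^{-i}$.

**Q-Learning and the rescaling of $T$.** Against uniform opponents, expected payoffs have size $N^{-(p-1)/2}$. As in Chan et al. (2025), we measure exploration in this unit and put
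$$\beta=N^{(p-1)/2}/T .$$
Continuous Q-Learning is the flow $\dot x^i_a/x^i_a=R^i(a,x^{-i})-\beta^{-1}\ln x_a^i-\rho^i$, where $\rho^i$ preserves total probability. Its interior fixed points are the QRE.

**Definition 1.** A profile $x$ is a *QRE* if $x^i_a\propto\exp(\beta R^i(a,x^{-i}))$ for every player $i$. We denote the number of QRE by $\mathcal N$.

"With high probability" means with probability tending to one as $N\to\infty$, uniformly over the stated range of $T$.

### Analytic Background

This subsection is heuristic and is not used in the proofs. In the mean-field theory, an action with Gaussian field $z$ has probability $x(z)/N$, where
$$x=Ke^{bz+ax}.$$
For two players and large $T$, one has $K\approx1$, $b\approx1/T$ and $a\approx\Gamma/T^2$. For typical $z$, the bottom branch has $x\approx1$ and the top branch has $x\approx a^{-1}\ln(1/a)$.

A player can therefore afford to place about $k=Na/\ln(1/a)$ actions on the top branch. There are $\binom Nk\approx e^{aN}$ ways to choose them, which suggests the exponent $\Gamma N/T^2$.

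This calculation ignores the effect of the chosen actions on $K$, $a$ and $b$. It also ignores the positive fraction of fields $z$ for which neither branch exists. An exact equilibrium must satisfy its equation at every action, so this fraction cannot be neglected.

## Beyond the Bottom Branch

### Exponential Multiplicity

**Theorem 1.** *Fix $p\ge2$, $\Gamma\in(0,p-1)$ and $\varepsilon\in(0,1/2)$. There are constants $c,C,T_0>0$ such that, for $T_0\le T\le N^{(p-1)/2-\varepsilon}$, with high probability*
$$\ln\mathcal N\ \ge\ c\,N\,T^{-2/(p-1)}(\ln T)^{(p-2)/(p-1)} .$$
*The bound still holds if we count only QRE with $Nx_a^i\le C(T^2\ln T)^{1/(p-1)}$ for all $i$ and $a$.*

The proof, given in the Appendix, has three steps.

1. Each player selects a *core* of $k\ll N$ heavily played actions. The remaining *bulk* keeps a small share of the probability. The response of the bulk gives the core the strong positive feedback of the top branch, which makes the linearised equations well conditioned.
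2. A second moment argument finds exponentially many cores with approximate equilibria, after one small change to the game.
3. The payoffs are revealed in $O(\ln N)$ rounds, and this change shrinks in each round. The reason is that a single perturbation has little effect on most members of a nearly orthogonal family of strategies. Fresh randomness supplies that small effect for enough of them.

### How Many Equilibria Are There?

For two players, a Kac–Rice calculation gives a corresponding upper bound.

**Theorem 2.** *Let $p=2$, $\Gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. There is $T_0$ such that, for $T_0\le T\le N^{1/2-\varepsilon}$, with high probability*
$$\Gamma-\varepsilon\ \le\ \frac{T^2}{N}\ln\mathcal N\ \le\ \max\{\Gamma,\tfrac14\}+\varepsilon .$$
*In particular, if $\Gamma\in[1/4,1)$ and $T\to\infty$ with $T\le N^{1/2-\varepsilon}$, then $(T^2/N)\ln\mathcal N\to\Gamma$ in probability.*

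### Do Actions Go Extinct?

At fixed $T$, the equilibria of Theorem 1 have bounded $Nx^i_a$. This rules out asymptotic extinction in them.

**Observation 1.** *Fix $T$ and $M$. There is $C$ such that, with high probability, every QRE with $\max_{i,a}Nx^i_a\le M$ satisfies $\sum_a\ln^2(Nx^i_a)\le CN$ for each $i$. Hence only $o(N)$ of its actions have probability $o(1/N)$.*

*Proof.* By a net argument, with high probability each payoff tensor is at most $C\sqrt N$ on products of unit vectors. Thus $u=\beta R^i(\cdot,x^{-i})$ has $\|u\|_2^2\le CN$. We have $\ln(Nx_a^i)=u_a-\nu$ for a scalar $\nu$. At least $N/(2M)$ actions have $Nx^i_a\in[1/2,M]$, so $|\nu|\le C$. ∎

**Discussion.** Pure Nash equilibria are one source of additional QRE, but there are at most $N^p$ of them. Theorem 1 shows that multiplicity persists on the exponential scale, and among strategies whose probabilities are all $O(1/N)$.

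Our results do not say where Q-Learning goes from a random starting point. The positive feedback on the core suggests that the equilibria we construct are unstable, although we do not prove this. That would explain why the simulations of Chan et al. (2025) do not find them.

## Conclusion

For $0<\Gamma<p-1$, large Gaussian games have exponentially many QRE at every sufficiently large fixed exploration rate. For two players and $\Gamma\in[1/4,1)$, the exponent at large $T$ is $\Gamma N/T^2$ to leading order, as suggested by counting choices of top-branch actions.

Three cases remain open here. Our two-player bounds do not match for $\Gamma<1/4$. We have no matching upper bound for $p\ge3$. Identical payoffs are excluded, because the construction adjusts each player's payoffs separately.

## Appendix

The proofs are arranged in four parts:

1. Rescaling of variables.
2. Construction of approximate equilibria.
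3. Derivation of the lower bounds.
4. Derivation of the upper bound.

Net arguments, Gaussian concentration and the inequalities of Bernstein and Chevet can be found in Vershynin (2018).

### 1. Rescaling of Variables

**Parameters.** Fix $m\in(0,1/4)$, which will be roughly the mass of the bulk. Put $\mu=1-m$ and
$$\eta=(1+\hat\Gamma)\mu^{p-1}-2\hat\Gamma(p-2)m\mu^{p-2},$$
$$\lambda=\eta\mu^{p-1}+\Gamma m\mu^{2p-3}-\tfrac12\mu^{2p-2},\qquad \gamma=1-\frac{\eta^2}{2\lambda(1+\Gamma)} .$$
As $m\to0$, we have $\eta\to1+\hat\Gamma$ and $\lambda\to\frac12+\hat\Gamma$. We take $m$ small enough that $\eta>0$, $\lambda>\frac12$ and $\gamma>0$.

Positive constants $c,C$ may depend on $p,\Gamma,\varepsilon,m$ and may change from line to line. Both $T$ and $N$ are large.

We work at an inverse temperature $\beta_0\in[\beta/2,\beta]$, chosen in Part 3. All estimates are uniform in $\beta_0$. Let $k$ be the least positive integer with $k^{p-1}\ln(N/k)\ge\lambda\beta_0^2$, and set $L=\ln(N/k)$ and $\sigma=\beta_0k^{-(p-1)/2}$. Then
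$$0\le L-\lambda\sigma^2\le1,\qquad L\asymp\ln T,\qquad k\asymp N(T^2\ln T)^{-1/(p-1)}\ge N^c. \tag{A.1}$$
The symbol $\lesssim$ hides factors $CL^C$. Any fixed negative power of $T$ absorbs such a factor.

**Profiles and residuals.** Vectors are indexed by the $pN$ actions of all players and are multiplied coordinatewise. We rescale profiles to $X=kx$. For a game $G$, viewed as $p$ multilinear forms, put
$$H_G(X)^i_a=\sigma k^{-(p-1)/2}\,G^i(a,X^{-i}).$$
A *residual* of $X$ in $G$ is any vector $H_G(X)-\ln X-\nu$, where $\nu$ is constant on each player's actions. Thus $X$ is a QRE exactly when $0$ is a residual.

**Norms.** Let $\|v\|_*$ be the largest Euclidean norm of $k$ coordinates of $v$, and let $\|v\|_X^2=\sum_aX_av_a^2$. All profiles below satisfy $X\le2$, so $\|v\|_X\le\sqrt p\,\|v\|_*$.

Let $|\cdot|$ be the Euclidean norm on games in which a random game $g$, distributed as $\Pi$, is standard Gaussian. Since $\Sigma$ is invertible, it is equivalent to the Frobenius norm. For a measurable set $E$ and a fixed game $V$,
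$$\mathbb P(g\in E)\,\mathbb P(\operatorname{dist}(g,E)\ge t)\le e^{-t^2/4},\qquad \mathbb P(g+V\in E)^2\le e^{|V|^2}\,\mathbb P(g\in E). \tag{A.2}$$
The first inequality is in Maurey (1991). The second is Cauchy–Schwarz.

Let $\|G\|_\sharp=k^{-1/2}\max|G^i(h_1,\dots,h_p)|$, where the maximum is over $i$ and over unit vectors with at most $k$ nonzero entries. Then $\|G\|_\sharp\le C|G|/\sqrt k$. A net and a union bound give $\|g\|_\sharp\le C\sqrt L$ with probability at least $1-e^{-k}$.

Sorting coordinates by size writes any $h$ as a sum of $k$-sparse vectors whose norms total at most $\|h\|_2+\|h\|_1/\sqrt k$. For $h=Xd$, this is at most $C\|d\|_X$. Multilinearity therefore gives, for $n=0,1,2$,
$$\big\|D^nH_G(X)[Xd_1,\dots,Xd_n]\big\|_*\lesssim\|G\|_\sharp\,k^{(1-n)/2}\prod_{l\le n}\|d_l\|_X. \tag{A.3}$$

Finally, let $X^\delta$ be $Xe^\delta$, renormalised to mass $k$ for each player. The derivative of $\delta\mapsto\delta-H_G(X^\delta)$ at $0$ is
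$$\mathcal J\delta=\delta-DH_G(X)[Xd],$$
where $d$ is $\delta$ minus its $X$-weighted average for each player.

### 2. Construction of Approximate Equilibria

A *core* is a tuple $S=(S_1,\dots,S_p)$ of $k$-element sets of actions. All other actions form the *bulk*. Given constants $c_0,C_0$, we call $X$ a *seed* for $(G,S)$ if:

- **(S1)** $X\in[\frac23,\frac43]$ on the core, and $0<X\le T^{-c_0}$ on the bulk;
- **(S2)** $\|G\|_\sharp\le L^{C_0}$ and $\|\mathcal J^{-1}\|_{*\to*}\le L^{C_0}$;
- **(S3)** $\|\mathbf 1_{\rm bulk}DH_G(X)[Xd]\|_X\le T^{-c_0}\|d\|_X$ for every $d$ supported on the bulk;
- **(S4)** $X$ has a residual $e$ with $\|e\|_*\le T^{-c_0}\sqrt k$.

Let $U_S$ be the game that pays every player $\eta\sigma k^{-(p-1)/2}$ on $S_1\times\dots\times S_p$, and zero elsewhere. Since $\Sigma\mathbf 1=(1+\Gamma)\mathbf 1$,
$$\tau^2:=|U_S|^2=\frac{pk\eta^2\sigma^2}{1+\Gamma}\le2(1-\gamma)pkL. \tag{A.4}$$

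**Lemma 1.** *For suitable $c_0,C_0$ and each fixed $S$, the pair $(g+U_S,S)$ has a seed with probability at least $0.9$.*

*Proof.* Split $g$ into three independent parts, according to whether an action profile contains zero, one, or at least two bulk actions. Each estimate below fails with arbitrarily small probability once $T$ and $N$ are large. The bound on $\|g+U_S\|_\sharp$ follows from Part 1 and (A.4).

*Step 1: the core.* For core weights $f=(f^i)$, with $f^i\in\mathbb R^{S_i}$, write $\bar f^i$ for the mean of $f^i$ and put
$$m_i=1-\bar f^i,\qquad q_i=\frac{\|f^i\|_2^2}{k},\qquad \phi_i=\sigma\bigotimes_{l\ne i}\frac{f^l}{\sqrt k},$$
$$\sigma_i=\|\phi_i\|_2,\qquad \nu_i=L+\tfrac12\sigma_i^2-\ln m_i .$$
Let $Z$ be the first part of $g$. Define
$$F^i(f)=Z^i(\cdot,\phi_i)+\Big(\eta\sigma^2\prod_{j\ne i}\bar f^j-\nu_i\Big)\mathbf 1+\hat\Gamma\sigma^2\sum_{j\ne i}m_j\Big(\prod_{l\ne i,j}q_l\Big)f^i-\ln f^i. \tag{A.5}$$
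We will see that this is approximately the residual on the core.

Let $\mathcal K$ be the convex set of those $Z$ that are bounded by $C\sqrt k$ on products of unit vectors. For suitable $C$, it has probability $1-o(1)$. Let
$$\mathcal B=\{f\in[\tfrac23,\tfrac43]^{pk}:\|f-\mu\mathbf 1\|_2\le\sqrt{k/\sigma}\}.$$
For $Z\in\mathcal K$, the definition of $\lambda$ and (A.1) give $\|F(\mu\mathbf 1)\|_2\le C\sigma\sqrt k$.

Consider the terms of order $\sigma^2$ in $DF(\mu\mathbf 1)$. The diagonal blocks are $A_0I$, with $A_0=\Gamma m\mu^{2p-4}\sigma^2$. The other blocks are $\sigma^2\mathbf 1\mathbf 1^\top/k$ times
$$\eta\mu^{p-2}-(1+\hat\Gamma)\mu^{2p-3}+2\hat\Gamma(p-2)m\mu^{2p-4},$$
which is zero by the choice of $\eta$. These terms vary by $O(\sigma^{3/2})$ in operator norm over $\mathcal B$, and the remaining terms are $O(\sigma)$. Hence
$$DF=A_0\big(I+O(\sigma^{-1/2})\big)\quad\text{on }\mathcal B. \tag{A.6}$$

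It follows that $f\mapsto f-F(f)/A_0$ is $\frac12$-Lipschitz on $\mathcal B$, with values within $\sqrt{k/\sigma}$ of $\mu\mathbf 1$. Clipping its coordinates to $[\frac23,\frac43]$ gives a contraction of $\mathcal B$. Let $f$ be the fixed point and put $\tilde f=f-F(f)/A_0$, so that $f$ is the clipped version of $\tilde f$.

The map $Z\mapsto\tilde f$ is $(C/\sigma)$-Lipschitz on $\mathcal K$. Extend it to all $Z$ through the nearest-point projection onto $\mathcal K$. The extension commutes with permutations of each $S_i$. So the coordinates of $\tilde f^i$ have a common expectation, which lies within $\sigma^{-1/2}$ of $\mu$. Gaussian concentration gives $\mathbb E\|\tilde f-f\|_2^2\le Cke^{-c\sigma^2}$. By Markov's inequality,
$$\|F(f)\|_2\le T^{-c}\sqrt k. \tag{A.7}$$

*Step 2: the bulk.* Condition on $Z$. For a bulk action $a$ of player $j$, let $Y^i_a$ be the tensor of payoffs to player $i$ when $j$ plays $a$ and all others play in the core. The variables $\zeta_a=\langle Y^j_a,\phi_j\rangle/\sigma_j$ are independent standard Gaussians.

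We have $\sigma_j^2\le\sigma^2\le L/\lambda$, where $\lambda>\frac12$. Choose a small constant $c'>0$, and put $\zeta^*=(1+c')\sqrt{2L}$ and
$$\tilde\pi_a=N^{-1}\exp\big(\sigma_j\min\{\zeta_a,\zeta^*\}-\sigma_j^2/2\big).$$
Then $\ln(k\tilde\pi_a)\le-\frac12(\sqrt{2L}-\sigma_j)^2+2c'L\le-cL$.

For $n=0,1,2$, the sums $\sum_a\tilde\pi_a(\zeta_a-\sigma_j)^n$ over the bulk of $j$ have means $1,0,1$, up to $O(T^{-c})$. This holds because $\zeta^*-\sigma_j\ge c\sqrt L$. Their variances are at most $C/k$.

Normalise $\tilde\pi$ to a probability vector $\pi$ on the bulk of $j$. Then $\|\pi\|_2^2\le\|\pi\|_\infty\le T^{-c}/k$. Under $\pi$, the variable $\zeta$ has mean $\sigma_j+O(T^{-c})$ and variance $1+O(T^{-c})$. Define
$$X=f\ \text{ on the core},\qquad X_a=km_j\pi_a\ \text{ on the bulk of }j .$$
This profile satisfies (S1).

Write $Y_a^i=\Sigma_{ij}\zeta_a\phi_j/\sigma_j+\tilde Y_a^i$. The $\tilde Y_a$ are independent centred Gaussians with bounded covariance, and are independent of $\zeta$. Let $\mathcal T_j$ be the span of the tensors obtained by replacing one factor of $\phi_j$. Its dimension is at most $pk$. We claim that
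$$\langle\mathbb E_\pi Y^i,\psi\rangle=\Sigma_{ij}\langle\phi_j,\psi\rangle+O(T^{-c}\|\psi\|_2) \tag{A.8}$$
for all product tensors $\psi$, and that
$$\operatorname{Cov}_\pi\big(\langle Y^i,\psi\rangle,\langle Y^{l},\psi'\rangle\big)=\Sigma_{il}\langle\psi,\psi'\rangle+O(T^{-c}\|\psi\|_2\|\psi'\|_2) \tag{A.9}$$
for all $\psi,\psi'\in\mathcal T_j$.

To see this, condition on $\zeta$ and use nets of size $e^{Ck}$. On unit tensors, the Gaussian sums $\sum\pi_a\tilde Y_a$ and $\sum\pi_a(\zeta_a-\sigma_j)\tilde Y_a$ are at most $C\sqrt{k\|\pi\|_\infty}$. By Bernstein's inequality, the terms quadratic in $\tilde Y$ differ from their means by at most $C(\sqrt k\|\pi\|_2+k\|\pi\|_\infty)$. This proves the claim.

*Step 3: the residual.* Let $H'$ be the contribution to $H$ of the third part of $g$, which is independent of $X$. Each coordinate of $H'(X)$ is centred Gaussian with variance $\lesssim T^{-c}$, because $\sum_{\rm bulk}X_a^2\le kT^{-c}$. A vector of $pN$ centred Gaussians with variances at most $v$ has $\mathbb E\|\cdot\|_*^2\le CkLv$. Hence $\|H'(X)\|_*\le T^{-c}\sqrt k$.

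Each block of $DH'(X)$ between two players has independent centred Gaussian entries. The variance is constant on each of its four core/bulk sub-blocks. It is $\lesssim1/k$ on the bulk–bulk sub-block, and $\lesssim T^{-c}/k$ on the others.

For a standard Gaussian matrix $M$, Chevet's inequality gives $\mathbb E\|D_1MD_2\|\le\|D_1\|\|D_2\|_F+\|D_1\|_F\|D_2\|$. Apply it to each sub-block with diagonal weights $\sqrt X$. We obtain
$$\|DH'(X)[Xd]\|_X\le T^{-c}\|d\|_X\quad\text{for all }d. \tag{A.10}$$
This implies (S3).

On the bulk of $j$, the residual $H(X)-\ln X-\nu_j$ equals
$$\sigma_j(\zeta_a-\zeta^*)_++H'(X)_a+O(T^{-c}),$$
and $\mathbb E\sum_a(\zeta_a-\zeta^*)_+^2\le Ne^{-(1+c')^2L}\le kT^{-c}$.

For the core, take $h\in\mathbb R^{S_i}$ and $j\ne i$. Let $\psi$ be $\phi_j$ with $f^i$ replaced by $h$, so that $\|\psi\|_2\lesssim\|h\|_2/\sqrt k$. The tensors $Y_a^i$ of player $j$'s bulk contribute
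$$km_j\langle\mathbb E_\pi Y^i,\psi\rangle \tag{A.11}$$
to $\langle H(X)^i,h\rangle$. By (A.8), this equals $\hat\Gamma km_j\langle\phi_j,\psi\rangle+O(T^{-c}\sqrt k\|h\|_2)$. The main term is the $j$th summand in (A.5), tested against $h$. Together with (A.7), this proves (S4).

*Step 4: the linearisation.* Suppose that $\mathcal J\delta=\xi$. Write $d=\delta-\kappa_j$ on the actions of $j$, where $\kappa_j$ is the $X$-weighted average of $\delta$. Dots denote derivatives in the direction $\dot X=Xd$. Let $\mathcal E$ denote any quantity that is $\lesssim\|\xi\|_*+T^{-c}\|d\|_X$. Note that
$$\sqrt k\big(|\dot m_j|+\|\dot\phi_j\|_2\big)\lesssim\|\dot f\|_2\le C\|d\|_X .$$

By (A.10), on the bulk of $j$ we have
$$d_a=\langle Y^j_a,\dot\phi_j\rangle-\kappa_j+o_a,\qquad\|o\|_X\le\mathcal E .$$
Also $\mathbb E_\pi d=\dot m_j/m_j$. Taking the mean and the variance under $\pi$, and using (A.8) and (A.9), gives
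$$\kappa_j=\dot\nu_j+O(\mathcal E/\sqrt k),\qquad\|d\|_X\lesssim\|\dot f\|_2+\mathcal E. \tag{A.12}$$

The derivative of (A.11) is
$$k\dot m_j\langle\mathbb E_\pi Y^i,\psi\rangle+km_j\operatorname{Cov}_\pi(\langle Y^i,\psi\rangle,d)+km_j\langle\mathbb E_\pi Y^i,\dot\psi\rangle .$$
By (A.8) and (A.9), it differs from the derivative of $\hat\Gamma km_j\langle\phi_j,\psi\rangle$ by at most $\mathcal E\|h\|_2$.

The core rows of $\mathcal J\delta=\xi$ therefore say that $\|DF(f)\dot f\|_2\le\mathcal E$. By (A.6) and (A.12), we get $\|d\|_X\le\mathcal E$, and so $\|d\|_X\lesssim\|\xi\|_*$. Finally, $\delta=\xi+DH(X)[Xd]$ and (A.3) give $\|\delta\|_*\lesssim\|\xi\|_*$. This proves (S2). ∎

Fix a small constant $\theta>0$, to be chosen in Part 3. Call two cores $S,\tilde S$ *close* if $|S_i\cap\tilde S_i|\ge\theta k$ for some $i$.

**Lemma 2.** *With high probability there are a game $W_0$, with $|W_0|\le T^{-c}\sqrt k$, and a family $\mathcal S_0$ of at least $e^{\gamma pkL-k}$ cores, each with a seed in $g+W_0$. At most a fraction $e^{-3k}$ of the ordered pairs in $\mathcal S_0$ are close.*

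*Proof.* Let $\ell_S=\langle g,U_S\rangle/\tau$, a standard Gaussian. Let $E_S$ be the event that $|\ell_S-\tau|\le1$ and $(g,S)$ has a seed. By Lemma 1, this event has probability at least $\frac12$ under the shift by $U_S$. On it, the likelihood ratio is at most $e^{\tau^2/2+\tau}$. Hence $\mathbb P(E_S)\ge\frac12e^{-\tau^2/2-\tau}$. By (A.4), the number $Q$ of these events that occur has $\mathbb EQ\ge2e^{\gamma pkL-k}$.

If $|S_i\cap\tilde S_i|=l_i$, then $\ell_S$ and $\ell_{\tilde S}$ have correlation $q=\prod_i(l_i/k)$. A tail bound for their sum gives $\mathbb P(E_S\cap E_{\tilde S})\le e^{-(\tau-1)^2/(1+q)}$. Since
$$\frac{2q}{1+q}\le q^{1/p}\le\frac{\sum_il_i}{pk},$$
we obtain
$$\frac{\mathbb P(E_S\cap E_{\tilde S})}{\mathbb P(E_S)^2}\le4e^{4\tau}\exp\Big((1-\gamma)L\sum_il_i\Big).$$
The fraction of pairs with these overlaps is at most $\prod_i\binom k{l_i}e^{-Ll_i}$. Therefore
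$$\frac{\mathbb EQ^2}{(\mathbb EQ)^2}\le4e^{4\tau}(1+e^{-\gamma L})^{pk}\le e^{kT^{-c}} .$$
Close pairs contribute at most $4e^{4\tau}2^{pk}e^{-\gamma\theta kL}\le e^{-5k}$ to this ratio.

By the Paley–Zygmund and Markov inequalities, the conclusion holds with $W_0=0$ on an event of probability at least $\frac18e^{-kT^{-c}}$. We may take $c$ small enough that $kT^{-c}\ge\sqrt k$. Now apply (A.2) with $t=3\sqrt{kT^{-c}}$. ∎

### 3. Derivation of the Lower Bounds

Fix a small constant $c_1>0$. Call $(G,X)$ *regular* if there is a seed $X_0$ for some $(G_0,S)$ with
$$\|G-G_0\|_\sharp+\|\ln X-\ln X_0\|_\infty\le T^{-c_1}.$$
By (A.3), the operators in (S2) and (S3) then differ from those of the seed by $\lesssim T^{-c_1}$. So regular pairs satisfy (S2) and (S3), with different constants.

The next lemma makes an approximate equilibrium exact in a nearby game.

**Lemma 3.** *Let $(G,X)$ be regular, with a residual $e$ such that $\|e\|_*\le r\le T^{-c_1}\sqrt k$. Then there are $V$ and $X'$ such that $X'$ is a QRE of $G+V$, and*
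$$|V|\lesssim r,\qquad\|\ln X'-\ln X\|_\infty\lesssim r/\sqrt k .$$

*Proof.* Let $\delta$ be supported on the bulk, with $\|\delta\|_\infty\le1$. Form $X[\delta]$ by multiplying each player's bulk by $e^\delta$ and restoring its previous mass. The core is left unchanged. Then $X[\delta]-X=Xd$, where $d$ is supported on the bulk and $\|d\|_X\le C\|\delta\|_X$.

Put $h(\delta)=e+H_G(X[\delta])-H_G(X)$. If $\|\delta\|_X\le pr$, then (A.3) and (S3) give, for some $K\lesssim1$,
$$\|h\|_*\le Kr,\qquad\|\mathbf 1_{\rm bulk}h\|_X\le\sqrt p\,r+T^{-c}r+Kr^2/\sqrt k\le pr .$$
Let $\Delta=Kr/\sqrt k\le1$. Clipping $\mathbf 1_{\rm bulk}h(\delta)$ to $[-\Delta,\Delta]$ defines a continuous self-map of $\{\|\delta\|_X\le pr,\ \|\delta\|_\infty\le\Delta\}$. Take a Brouwer fixed point $\delta$ and put $X'=X[\delta]$.

On the bulk of $j$, we have $\ln X'-\ln X=\delta-\kappa_j$ with $|\kappa_j|\le\Delta$. So $X'$ has a residual $e'$ that equals $h-\delta$ on the bulk and $h-\kappa_j$ on $S_j$. At most $k$ coordinates of $h$ exceed $\Delta$ in size. Hence $\|e'\|_2\lesssim r$. The game
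$$V^i=-\sigma^{-1}k^{(p-1)/2}\;e'^{\,i}\otimes\bigotimes_{j\ne i}\frac{X'^j}{\|X'^j\|_2^2}$$
cancels this residual, and $|V|\lesssim r$. ∎

An exact equilibrium also adapts to fresh noise, with an error much smaller than the noise itself.

**Lemma 4.** *Let $(G,X)$ be regular, let $X$ be a QRE of $G$, and let $0<s\le T^{-c_1}$. With probability at least $\frac12$, some $X'$ with $\|\ln X'-\ln X\|_\infty\le2s^{2/5}$ has a residual of $*$-norm at most $s^{3/4}\sqrt k$ in $G+\sqrt s\,g$.*

*Proof.* The Gaussian vector $\xi=\sqrt s\,H_g(X)$ has covariance $\lesssim sI$. Put $\delta=\mathcal J^{-1}\xi$. Every row of $\mathcal J^{-1}$ has Euclidean norm $\lesssim1$, because $\|\cdot\|_\infty\le\|\cdot\|_*\le\|\cdot\|_2$. So each $\delta_a$ is centred Gaussian with variance $\lesssim s$.

Let $\tilde\delta$ be $\delta$ clipped to $[-s^{2/5},s^{2/5}]$. Since $N/k\le T^3$,
$$\mathbb E\|\delta-\tilde\delta\|_2^2\le pN\exp(-s^{-1/10})\le ks^2 .$$
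Take $X'=X^{\tilde\delta}$. It has a residual that is the sum of three terms:

- $\mathcal J(\delta-\tilde\delta)$;
- the second-order Taylor remainder of $H_G(X^{\tilde\delta})$;
- $\sqrt s\,(H_g(X')-H_g(X))$.

By Markov's inequality and (A.3), with probability at least $\frac12$ their $*$-norms are respectively $\lesssim s\sqrt k$, $\lesssim s^{4/5}\sqrt k$ and $\lesssim s^{9/10}\sqrt k$. ∎

**Proof of Theorem 1 and of the lower bound in Theorem 2.**

*Revealing the game.* Let $J=1+\lceil\log_2k\rceil$. Put $s_n=2^{-n}T^{-4c_1}$ for $0\le n<J$, and $s_J=s_{J-1}$. Then $s_1+\dots+s_J=s_0$. With independent random games $g_n$, define
$$G_0=g_0,\qquad G_{n}=G_{n-1}+\sqrt{s_n}\,g_n .$$
The game $G_J$ is distributed as $\sqrt{1+s_0}\,\Pi$. We choose $\beta_0=\beta/\sqrt{1+s_0}$, so it suffices to count the QRE of $G_J$.

Set
$$r_n=s_n^{2/3}\sqrt k,\qquad t_n=\frac{r_n}{8\sqrt{s_{n+1}}} .$$
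For small $c_1$ we have $s_0\ge1/k$. Thus
$$t_n^2\asymp ks_n^{1/3}\ge ck^{1/3},\qquad\sum_{n<J}(t_n^2+\ln16)\le k. \tag{A.13}$$

*The induction.* We show that, with high probability, for every $n\le J$ there are a game $W_n$, a family $\mathcal S_n\subseteq\mathcal S_0$ and profiles $X_{S,n}$ for $S\in\mathcal S_n$, such that:

- $|W_n|\le r_n$ and $|\mathcal S_n|\ge|\mathcal S_0|\prod_{l<n}(e^{-t_l^2}/16)$;
- $X_{S,n}$ has a residual of $*$-norm at most $s_n^{3/4}\sqrt k$ in $G_n+W_n$;
- $\|\ln X_{S,n}-\ln X_{S,0}\|_\infty\le\sum_{l<n}s_l^{1/3}$.

For small $c_1$, Lemma 2 gives the case $n=0$, with $X_{S,0}$ a seed.

We stop if some $\|g_n\|_\sharp$ exceeds $C\sqrt L$, which has total probability at most $Je^{-k}$. Otherwise, every game used below is within $\sharp$-distance $\lesssim s_0^{1/2}$ of $G_0+W_0$. Every profile is within logarithmic distance $Cs_0^{1/3}$ of its seed. So all the pairs that we use are regular.

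Condition on the first $n$ rounds. For $S\in\mathcal S_n$, Lemma 3 gives a QRE $X_S$ of $G_n+W_n+V_S$. Here $|V_S|\lesssim s_n^{3/4}\sqrt k$, so $|V_S|\le r_n/16$.

*Most profiles see little of $W_n$.* Let $P_S$ project each player $i$'s payoff tensor orthogonally onto $\mathbb R^N\otimes\bigotimes_{j\ne i}X_S^j$. Replacing $W_n$ by $P_SW_n$ does not change $H(X_S)$.

By (A.13), $|\mathcal S_n|\ge e^{-k}|\mathcal S_0|$. So at most a fraction $e^{-k}$ of the pairs in $\mathcal S_n$ are close. For every other pair, (S1) shows that the unit vectors $\hat X^j_S=X_S^j/\|X_S^j\|_2$ have inner product at most $C(\theta+T^{-c})$.

The average over $S$ of $\hat X_S^j(\hat X_S^j)^\top$ therefore has Frobenius norm, and hence operator norm, at most $C\theta$. It follows that the average of $|P_SW_n|^2$ is at most $C\theta r_n^2$, where $C$ does not depend on $\theta$.

We fix $\theta$ so small that at least half of the cores in $\mathcal S_n$ have $|P_SW_n|\le r_n/16$, and keep these cores. For each of them, $X_S$ is a QRE of $G_n+V_S'$, where
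$$V_S'=P_SW_n+V_S,\qquad|V_S'|\le r_n/8=t_n\sqrt{s_{n+1}} .$$

*The next round supplies these corrections.* Let $E_S$ be the set of $g$ for which $G_n+\sqrt{s_{n+1}}\,g$ has a profile as in the conclusion of Lemma 4, with $X=X_S$ and $s=s_{n+1}$. Lemma 4, applied to $G_n+V_S'$, shows that $E_S$ has probability at least $\frac12$ after a shift of norm at most $t_n$. By (A.2), $\mathbb P(g\in E_S)\ge e^{-t_n^2}/4$.

Let $E$ be the set of $g$ that lie in $E_S$ for at least a fraction $e^{-t_n^2}/8$ of the kept cores. Averaging gives $\mathbb P(g\in E)\ge e^{-t_n^2}/8$. By (A.2), except with probability $8e^{-3t_n^2}$, there is $g'\in E$ with $|g'-g_{n+1}|\le4t_n$.

Put $W_{n+1}=\sqrt{s_{n+1}}\,(g'-g_{n+1})$, and let $\mathcal S_{n+1}$ consist of the kept cores with $g'\in E_S$. Then $|W_{n+1}|\le r_n/2\le r_{n+1}$. Lemmas 3 and 4 together move $\ln X$ by less than $s_n^{1/3}$. This completes the induction, and by (A.13) the failure probabilities sum to $o(1)$.

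*The last step.* Since $s_J\le1/k$, we have $r_J\le k^{-1/6}$. By (A.3), each $X=X_{S,J}$ has a residual $e$ in $G_J$ itself with $\|e\|_*\lesssim k^{-1/6}$. On the ball $\|\delta\|_*\le k^{-1/7}$, the map
$$\delta\mapsto\delta+\mathcal J^{-1}\big(e+H_{G_J}(X^\delta)-H_{G_J}(X)-\delta\big)$$
has derivative of norm $\lesssim k^{-1/7}$, and it moves $0$ by $\lesssim k^{-1/6}$. As $k\ge N^c$, it is a contraction of this ball. Its fixed point gives an exact QRE of $G_J$.

The coordinates of this QRE are at most $2$, and those above $\frac12$ are exactly the core $S$. Different cores therefore give different QRE, and
$$\ln\mathcal N\ge\gamma pkL-2k .$$
With (A.1), this proves Theorem 1.

For $p=2$, we have $2\gamma\lambda=\Gamma(1-m^2)$, $kL\ge\lambda\beta_0^2$ and $k\le C\beta^2/L$. Hence
$$\ln\mathcal N\ge\Big(\frac{\Gamma(1-m^2)}{1+s_0}-\frac CL\Big)\beta^2 .$$
Taking $m$ small, and then $T_0$ large, gives the lower bound in Theorem 2. ∎

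### 4. Derivation of the Upper Bound

This part is independent of Parts 1–3 and uses its own notation. Let $p=2$, $A=\Pi^1$, $B=\Pi^2$ and $\bar\Gamma=\max\{\Gamma,\frac14\}$. Here $\beta^2=N/T^2\ge N^{2\varepsilon}$. We write $\varphi_\sigma$ for the centred Gaussian density with variance $\sigma^2$.

**The Kac–Rice formula.** For $u,v\in\mathbb R^N$, let $x=\operatorname{softmax}(u)$ and $y=\operatorname{softmax}(v)$. The QRE correspond to the zeros of
$$\Phi(u,v)=(u-\beta Ay,\ v-\beta B^\top x).$$
Put $\sigma_1=\beta\|y\|_2$ and $\sigma_2=\beta\|x\|_2$. Both are at least $1/T$. Write $\bar u,\bar v$ for coordinate means, and let
$$\mathcal U=\{\|(u,v)\|_\infty<N,\ \bar u>-2\sigma_1,\ \bar v>-2\sigma_2\}.$$
With high probability, all payoffs are $O(\sqrt{\ln N})$, and both $\|A^\top\mathbf 1\|_2$ and $\|B\mathbf 1\|_2$ are less than $2N$. On this event, all zeros lie in $\mathcal U$.

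Put $t=\beta^2x$ and $t'=\beta^2y$. Define $b_1,b_2$ by $t_a=e^{u_a-b_1}$ and $t'_a=e^{v_a-b_2}$. Jensen's inequality gives
$$b_i+2\sigma_i\ge\ln T^2\quad\text{on }\mathcal U. \tag{A.14}$$

The field $\Phi$ is smooth and Gaussian, and is nondegenerate at every point. The Kac–Rice formula (Azaïs and Wschebor 2009, Theorem 6.2 and Proposition 6.5) gives the expected number of zeros in $\mathcal U$ as
$$\int_{\mathcal U}P(u,v)\ \mathbb E\big[|\det D\Phi|\ \big|\ \Phi(u,v)=0\big]\,du\,dv. \tag{A.15}$$
Here $P(u,v)$ is the density of $(\beta Ay,\beta B^\top x)$ at $(u,v)$, with $x$ and $y$ held fixed.

**The density.** Let $K_0=\operatorname{diag}(\sigma_1^2I,\sigma_2^2I)$. The relevant covariance is
$$K_0+\Gamma\beta^2\begin{pmatrix}0&xy^\top\\yx^\top&0\end{pmatrix}\ \preceq\ K_0+\frac{\Gamma\beta^2}2\binom xy\binom xy^{\!\top}.$$
The matrix on the left has determinant $(1-\Gamma^2)\det K_0$. The inverse of the matrix on the right has quadratic form
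$$\min_{\chi\in\mathbb R}\Big\{\frac{\|u-\chi t\|_2^2}{\sigma_1^2}+\frac{\|v-\chi t'\|_2^2}{\sigma_2^2}+\frac{2\beta^2\chi^2}{\Gamma}\Big\}.$$
Comparison with $\chi=0$ shows that the minimiser satisfies $|\chi|\le N^C$ on $\mathcal U$. With this $\chi$,
$$P(u,v)\le Ce^{-\beta^2\chi^2/\Gamma}\prod_a\varphi_{\sigma_1}(u_a-\chi t_a)\,\varphi_{\sigma_2}(v_a-\chi t'_a). \tag{A.16}$$

**The determinant.** We next bound the determinant by an integral of products over actions.

**Lemma 5.** *For $s,s'>0$, let $\mathcal C_{s,s'}$ be a circle around $0$ that depends continuously on $(s,s')$. Put $z'=-\Gamma s/z$ and $\psi_z(t)=(|1-zt|^2+s't^2)^{1/2}$. On $\mathcal U$, the conditional expectation in (A.15) is at most*
$$N^C\int_0^\infty\!\!\int_0^\infty e^{-\beta^2(s+s')}\oint_{\mathcal C_{s,s'}}\prod_a\psi_z(t_a)\psi_{z'}(t'_a)\,\frac{|dz|}{|z|}\,ds\,ds' .$$

*Proof.* Define the polynomial
$$\mathcal D(A,B)=\det\begin{pmatrix}I&\beta A\operatorname{diag}(y)\\\beta B^\top\operatorname{diag}(x)&I\end{pmatrix}.$$
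The derivative of softmax is $(I-x\mathbf 1^\top)\operatorname{diag}(x)(I-\mathbf 1x^\top)$. Hence $\det D\Phi=\mathcal D(\tilde A,\tilde B)$, where $\tilde A=(I-\mathbf 1x^\top)A(I-y\mathbf 1^\top)$, and similarly for $\tilde B$.

By Gaussian regression, conditioning on $\Phi=0$ changes each of $A$ and $B$ by a matrix of the form $hy^\top+xh'^\top$. The conditioned pair $(\tilde A,\tilde B)$ can therefore be written as $G+R$. Here $G$ is unconditioned, both components of $R$ have rank at most $4$, and $\|R\|_F\le N^C(1+\|G\|_F)$.

The Taylor expansion of $\mathcal D(G+R)$ about $G$ stops at order $8$, by the rank bound. Since $\mathcal D$ has degree at most $2N$, its Hermite expansion gives $\mathbb E\|\nabla^n\mathcal D\|^2\le(CN)^n\,\mathbb E\mathcal D^2$. By Cauchy–Schwarz, the conditional expectation is at most $N^C(\mathbb E\mathcal D^2)^{1/2}$.

Expand $\mathcal D$ over collections of disjoint oriented cycles in the complete bipartite graph. In each cycle of length two, write $A_{ab}B_{ab}=\Gamma+(A_{ab}B_{ab}-\Gamma)$. This gives
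$$\mathcal D=\sum_n\sum_{|I|=|I'|=n}\beta^{2n}x^Iy^{I'}\,W_{II'}M_{II'},\qquad M_{II'}=\sum_l(-\Gamma\beta^2)^l\,l!\,e_l(x_{I^c})\,e_l(y_{I'^c}).$$
Here $x^I=\prod_{a\in I}x_a$, and $e_l$ is the elementary symmetric polynomial. The factor $W_{II'}$ is the signed sum over cycle covers of $I\sqcup I'$, with the two-cycles centred.

Two covers are uncorrelated unless they have the same undirected multigraph. So the $W_{II'}$ are orthogonal. A cycle of length at least four has two orientations, and a centred two-cycle has variance $1+\Gamma^2\le2$. Hence
$$\mathbb EW_{II'}^2\le n!\sum_{\pi\in S_n}2^{\#\text{cycles}(\pi)}=n!\,(n+1)! .$$
Thus $(\mathbb E\mathcal D^2)^{1/2}$ is at most $\sqrt{N+1}$ times the Euclidean norm, over $(I,I')$, of $n!\beta^{2n}x^Iy^{I'}M_{II'}$.

Since $\int_0^\infty s^l\beta^2e^{-\beta^2s}ds=l!\beta^{-2l}$, this last quantity equals
$$\beta^4\iint e^{-\beta^2(s+s')}\oint\prod_{a\in I}(\sqrt{s'}\,t_a)\prod_{a\notin I}(1-zt_a)\prod_{a\in I'}(\sqrt{s'}\,t'_a)\prod_{a\notin I'}(1-z't'_a)\,\frac{dz}{2\pi iz}\,ds\,ds' .$$
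Apply Minkowski's inequality, and enlarge the sum of squares to all pairs of subsets $(I,I')$. ∎

**A one-dimensional integral.** Each action will contribute one factor of the following form.

**Lemma 6.** *Fix $\delta>0$. Let $\Lambda,d\in[0,1]$, $\chi=\Lambda-d$, $g\le d$ and $g^2\le h\le6$. Suppose that*
$$r(g\Lambda+h/2)+r^2gd\le(\Lambda+rd)^2\quad\text{for all }r\ge0. \tag{A.17}$$
*Put $\Psi(t)=e^{-(\Lambda+\delta)t}(1+gt+ht^2/2)$ and, for $b\in\mathbb R$ and $\sigma>0$,*
$$\mathcal I=\int_{\mathbb R}\varphi_\sigma(\ell+b-\chi e^\ell)\,\Psi(e^\ell)\,d\ell .$$
*There are $C_\delta$ and $L_\delta$, depending only on $\delta$, such that $\mathcal I\le1+C_\delta/\sigma$ always, and $\mathcal I\le1$ whenever $b+2\sigma\ge L_\delta$.*

*Proof.* Write $t=e^\ell$, $w=\ell-\chi t$ and $\phi(w)=\varphi_\sigma(w+b)$. Then $dw/d\ell=1-\chi t$. We split the integral into three ranges, using a small $t_0$ and a large $K$ that depend only on $\delta$.

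- For $t\le t_0$, Taylor expansion and $\Lambda-g\ge\chi$ give $\Psi(t)\le(1-\chi t)(1-\delta e^w/2)$. Here $w$ is increasing and negative, and it covers $(-\infty,-K]$.
- For $t>t_0$ and $w<-K$, we have $t\ge\chi t>K+\ln t_0$. So $dw/d\ell\le-1$. Since $\Lambda\ge\chi$, we also have $\Psi(t)\le\delta e^w/4$.
- The remaining range contributes at most $C_\delta\sup_{w\ge-K}\phi(w)$.

Changing variables to $w$ in the first two ranges gives
$$\mathcal I-1\le C_\delta\sup_{w\ge-K}\phi(w)-\frac\delta4\int_{-\infty}^{-K}\phi(w)e^w\,dw-\int_0^\infty\phi(w)\,dw. \tag{A.18}$$
This proves the first claim.

Suppose that the second claim fails along a sequence with $b+2\sigma\to\infty$. Pass to a subsequence on which $\Lambda,d,g,h$ converge and $b/\sigma^2\to\alpha\in[0,\infty]$. If $\alpha\ge1$, then $b\to\infty$. If $\alpha<1$, then $\sigma\to\infty$.

*Case $\alpha\ge1$.* The supremum in (A.18) is eventually $\phi(-K)$. For each $r>0$, we have $\liminf\phi(-K-r)/\phi(-K)\ge e^r$. By Fatou's lemma, the first integral in (A.18), divided by $\phi(-K)$, tends to infinity. So $\mathcal I<1$ eventually.

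*Case $\alpha=0$.* Since $b\ge-2\sigma$, the supremum is $O(\phi(0))$. Also $\phi(w)/\phi(0)\to1$ pointwise. So the second integral in (A.18), divided by $\phi(0)$, tends to infinity. Again $\mathcal I<1$ eventually.

*Case $0<\alpha<1$.* We have
$$\frac{\mathcal I-1}{\phi(0)}=\int\frac{\phi(w)\Psi(t)-\phi(\ell)}{\phi(0)}\,d\ell .$$
The integrand is $O(t^c(1+|\ell|))$ for $t\le1$, and $O(t^{-c})$ for $t\ge1$, for some $c>0$. By dominated convergence, the limit is
$$\int_0^\infty t^{-1-\alpha}\big(e^{-\nu t}(1+gt+ht^2/2)-1\big)\,dt,\qquad \nu=\nu_0+\delta,\quad\nu_0=(1-\alpha)\Lambda+\alpha d .$$
Euler's integral shows that this is a positive multiple of $\alpha(1-\alpha)h/2-\nu(\nu-\alpha g)$.

Taking $r=\alpha/(1-\alpha)$ in (A.17) gives $\alpha(1-\alpha)h/2\le\nu_0(\nu_0-\alpha g)$. Since $\nu>\nu_0\ge\max\{0,\alpha g\}$, the limit is negative.

Each case contradicts $\mathcal I>1$. ∎

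**Proof of the upper bound in Theorem 2.**

*Freezing the parameters.* Divide $\mathcal U$ into polynomially many cells, by rounding $\sigma_1,\sigma_2,b_1,b_2,\chi$ to multiples of $N^{-C'}$ for a large $C'$. In each cell, fix the values of these five parameters at one of its points.

On the cell, substituting the fixed values changes the right side of (A.16) by a bounded factor. It changes each $t_a$ and $t'_a$ by a factor $1+O(N^{-C'})$, so both $\sum t_a$ and $\sum t'_a$ remain at most $\beta^2+1$.

*Choosing the contour.* For $s,s'>0$, define $\Lambda,d>0$ by
$$\Lambda-d=\chi,\qquad2\Lambda d=\bar\Gamma(s+s'),$$
and put $\kappa=1+\Lambda+d$. In Lemma 5, use the circle
$$|z|^2-2\Lambda\operatorname{Re}z=\Gamma s .$$
It surrounds $0$ and is preserved by $z\mapsto z'$. With $g=-\operatorname{Re}z$ and $h=|z|^2+s'$, we have
$$\psi_z(t)\le1+gt+ht^2/2 .$$
Since $g^2\le h$, the logarithm of the right side is uniformly Lipschitz in $\ln t$. Freezing $b_1$ and $b_2$ therefore changes the product of these bounds by a bounded factor too.

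We now check the hypotheses of Lemma 6. Put $\vartheta=s/(s+s')$. From $\bar\Gamma\ge\Gamma$ and $\bar\Gamma\ge\frac14$, we get
$$\Gamma s\le2\vartheta\Lambda d,\qquad s'\le8(1-\vartheta)\Lambda d .$$
On the circle,
$$g\le\frac{\Gamma s}{2\Lambda}\le\vartheta d,\qquad g\Lambda+\frac h2=\frac{\Gamma s+s'}2,\qquad |z|\le2\kappa,\qquad h\le6\kappa^2 .$$
The left side of (A.17) is therefore at most
$$\vartheta(r\Lambda d+r^2d^2)+(1-\vartheta)\,4r\Lambda d\ \le\ (\Lambda+rd)^2 .$$
So Lemma 6 applies to $(\Lambda/\kappa,\,d/\kappa,\,g/\kappa,\,h/\kappa^2)$, for both $z$ and $z'$.

*Integrating.* Fix a small $\delta>0$. On the cell,
$$1\le e^{2(\Lambda+\delta\kappa)(\beta^2+1)}\prod_ae^{-(\Lambda+\delta\kappa)(t_a+t'_a)} .$$
Insert this bound, and extend the integral over $(u,v)$ to $\mathbb R^{2N}$. For fixed $s,s',z$, it factorises into $2N$ integrals of the form $\mathcal I$, with $e^\ell=\kappa t$ and $b=b_i-\ln\kappa$.

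If $\kappa\le T^2e^{-L_\delta}$, each integral is at most $1$, by (A.14). Otherwise it is at most $1+C_\delta T\le e^{\delta\kappa^2/T^2}$, once $T_0$ is large. In both cases, the product of the integrals is at most $e^{2\delta\kappa^2\beta^2}$.

Collecting all factors, the coefficient of $\beta^2$ in the exponent is at most
$$2\Lambda+5\delta\kappa^2-\frac{\chi^2}\Gamma-s-s'\ \le\ 2\Lambda-\frac{\Lambda^2+d^2}{\bar\Gamma}+5\delta\kappa^2\ \le\ \bar\Gamma+C\delta-\delta\kappa^2 ,$$
where $C$ does not depend on $\delta$.

Finally, $s+s'\le2\kappa^2$ and $\oint|dz|/|z|\le C\ln(8\kappa^2/(\Gamma s))$. The factor $e^{-\delta\kappa^2\beta^2}$ therefore makes the remaining integral over $s,s',z$ bounded. Summing over the cells bounds (A.15) by
$$N^C\exp\big((\bar\Gamma+C\delta)\beta^2\big).$$
Since $\beta^2\ge N^{2\varepsilon}$, a small choice of $\delta$ and Markov's inequality complete the proof. ∎
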